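\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{A short proof of the univariate Gaunt--Li bounds\\ on the Kolmogorov distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-15mm}

\begin{abstract}
Gaunt and Li bounded the Kolmogorov distance between two distributions on the real line in terms of their smooth Wasserstein distance $d_m$. Their bounds apply when $d_m$ is below an explicit threshold and one distribution has a density that is bounded, or is no more concentrated than a logarithmic, power or mixed singularity. We give a short and self-contained proof, with the same constants for every $m\geq1$. A sum of independent uniform random variables replaces their perfect spline. In the mixed case the printed threshold contains a stray factor, which we remove; an example shows that a correction is necessary.
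\end{abstract}

\noindent{\bf Keywords:} Kolmogorov distance; smooth Wasserstein distance; smoothing inequality; concentration function

\noindent{\bf AMS 2010 Subject Classification:} Primary 60E15; Secondary 60F05; 41A15

\section{Introduction}

Techniques for distributional approximation, Stein's method among them, often control expectations of smooth functions more easily than probabilities. For real-valued random variables $X$ and $Y$, they lead to estimates of the \emph{smooth Wasserstein distance}
\[
d_m(X,Y)=\sup_{h\in\mathcal{H}_m}\big|\EE[h(X)]-\EE[h(Y)]\big|,\qquad m\geq1,
\]
where
\[
\mathcal{H}_m=\{h:\RR\to\RR\,|\,\text{$h^{(m-1)}$ is Lipschitz and $\|h^{(j)}\|\leq1$ for $0\leq j\leq m$}\}.
\]
Here $\|\cdot\|$ is the supremum norm, and $\|h^{(m)}\|$ means the Lipschitz constant of $h^{(m-1)}$. One would then like to pass to the \emph{Kolmogorov distance}
\[
\dK(X,Y)=\sup_{z\in\RR}\big|\PP(X\leq z)-\PP(Y\leq z)\big|.
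\]

The model result is $\dK(X,Y)\leq\sqrt{2Ad_{\mathrm{W}}(X,Y)}$, in which $d_{\mathrm{W}}$ is the Wasserstein distance and $Y$ has a density bounded by $A$; see \cite[Proposition 1.2]{ross}. The main result of Gaunt and Li \cite[Proposition 2.1]{gl} extends this, with explicit constants and for small enough $d_m$, to all $m\geq1$ and to three types of singular density. More recently, Pag\`es and Panloup \cite{pp} have given bounds in terms of $d_{\mathrm{W}}$ under integrability conditions on the density.

The work in \cite{gl} lies in obtaining the constants. The authors build a spline of degree $m$, with knots at the points $\cos(\pi k/m)$, that falls from $1$ to $0$ across $[-1,1]$ and whose $m$-th derivative has modulus $2^{m-2}(m-1)!$ there. Its smoothness is checked separately for even and odd $m$, using four identities for alternating sums of powers of cosines. Up to sign, its derivative is the perfect B-spline of Louboutin \cite{loub} and Schoenberg \cite{sch71}, and no transition across the same interval has a smaller $m$-th derivative. Merely putting an easier function into their argument therefore loses the constants.

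In this note, we show that the extremal spline can nevertheless be avoided. We use the test function $h(x)=\PP(S\geq x)$, where $S$ is a sum of $m$ independent uniform random variables. The smoothing error is governed by the mean of $S$, which is only half the length of its range, and so we can afford a longer transition. The derivatives of $h$ are bounded by binomial coefficients, and one convexity inequality compares these with the constants of \cite{gl} for all $m$ at once. No trigonometric identities or spline theory are needed, and neither is the estimate for the incomplete gamma function quoted in \cite{gl}.

The test function itself is classical. It is an iterated Steklov mean of an indicator, or equivalently an integrated cardinal B-spline \cite{sch46}, and repeated averaging is a standard way to make cut-off functions \cite[Section 1.3]{hor}. For smoothing in the theory of probability metrics, see Zolotarev \cite{zol} and the survey \cite{bob}. Our choices of scale in the singular cases are those of \cite{gl}. What we add is Proposition \ref{master} and Lemma \ref{binom}, which show that this elementary function is good enough to give the stated constants.

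Section \ref{sec2} states the bounds, together with a single inequality that implies all four. Section \ref{sec3} gives the example showing that one threshold in \cite{gl} must be corrected. Two short lemmas are proved in Section \ref{sec4}, and the bounds are deduced in Section \ref{sec5}.

\section{General bounds}\label{sec2}

For $m\geq1$, put
\[
M_m=2^{m-2}(m-1)!,\qquad N_m=2^mM_m=4^{m-1}(m-1)!.
\]
We write $D=d_m(X,Y)$ and assume that $D>0$, since otherwise $X$ and $Y$ have the same law. The concentration function of $Y$ is
\[
Q(r)=\sup_{z\in\RR}\PP(z\leq Y\leq z+r).
\]
Given $\epsilon>0$ and a function $g$, we consider the condition
\begin{equation}\label{cond}
Q(r)\leq\int_{-r/2}^{r/2}g(y)\,dy\qquad\text{for all }0<r\leq2\epsilon.
\end{equation}

\begin{proposition}[Gaunt and Li \cite{gl}]\label{main}
Let $X$ and $Y$ be real-valued random variables, where $Y$ has density $p$. Let $m\geq1$ and $A,c,\epsilon>0$.

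\vspace{2mm}

\noindent(i): If $p\leq A$ and $D\leq\frac{A}{2N_m}$, then
\begin{equation}\label{b1}
\dK(X,Y)\leq2(A^mM_mD)^{\frac1{m+1}}.
\end{equation}

\noindent(ii): Let $\epsilon\leq1/c$, and let (\ref{cond}) hold with $g(y)=-A\log|cy|$. If $D\leq\frac{A}{N_m}\min(1,2\epsilon)^{m+1}$, then
\begin{equation}\label{b2}
\dK(X,Y)\leq\bigg[2+\frac1{m+1}\log\bigg(\frac{2A}{c^{m+1}M_mD}\bigg)\bigg](A^mN_mD)^{\frac1{m+1}}.
\end{equation}

\noindent(iii): Let $0<a<1$ and $s=1-a$, and let (\ref{cond}) hold with $g(y)=A|y|^{-a}$. If $D\leq\frac{2^aA}{sN_m}\min(1,2\epsilon)^{m+s}$, then
\begin{equation}\label{b3}
\dK(X,Y)\leq2\bigg(\frac{2^aA}{s}\bigg)^{\frac m{m+s}}(N_mD)^{\frac s{m+s}}.
\end{equation}

\noindent(iv): Let $0\leq a<1$, $s=1-a$, $b\geq0$ and $\epsilon\leq1/c$, and let (\ref{cond}) hold with $g(y)=A|y|^{-a}(-\log|cy|)^b$. If
\begin{equation}\label{range}
D\leq\frac{2^{a+b+1}A}{sN_m}\min\bigg(1,\,2\epsilon,\,\frac{2^{-(a+b)/s}}{c}\bigg)^{m+s},
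\end{equation}
then
\begin{equation}\label{b4}
\dK(X,Y)\leq\bigg(\frac{2^{a+b+1}A}{s}\bigg)^{\frac m{m+s}}(N_mD)^{\frac s{m+s}}\bigg[1+\frac1{(m+s)^b}\log^b\bigg(\frac{2^{b+2}A}{sc^{m+s}M_mD}\bigg)\bigg].
\end{equation}
\end{proposition}

\begin{remark}\label{rem}
(1): Inequalities (\ref{b1})--(\ref{b3}) and (\ref{b4}), and the thresholds for $D$ in (i)--(iii), are exactly those of \cite[Proposition 2.1]{gl}. That statement also assumes pointwise bounds on $p$ near its singularities, and that these singularities are separated. We have no use for these assumptions.

\vspace{2mm}

\noindent(2): In \cite{gl}, the right-hand side of (\ref{range}) is printed with an additional factor $c^{1-a}$. For $c\leq1$, our range contains the printed one. For $c>1$ our range is smaller, but the printed statement is then false in general (Example \ref{ex}). Condition (\ref{range}) is the one that the proof in \cite{gl} uses.
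\end{remark}

Each part of Proposition \ref{main} is obtained by choosing $t$, $u$ and $v$ in the next result.

\begin{proposition}\label{master}
Let $X$ and $Y$ be real-valued random variables, and let $m\geq1$, $0<t\leq1$ and $u,v\geq0$. If $Q(r)\leq u+vr$ for $0<r\leq t$, then
\begin{equation}\label{key}
\dK(X,Y)\leq\theta_m\frac{N_mD}{t^m}+\frac32u+vt,\qquad\text{where}\quad\theta_m=\frac2{m+1}\bigg(\frac m{m+1}\bigg)^m\leq\frac12.
\end{equation}
\end{proposition}

\section{An example}\label{sec3}

This section justifies Remark \ref{rem}(2), and is not used in the proofs.

\begin{example}\label{ex}
Take $m=A=b=1$ and $a=\frac12$. Let $Y$ have density $p(y)=\frac14|y|^{-1/2}$ for $0<|y|<1$, and let $X=Y+\eta$ with $0<\eta<\frac14$, so that $0<D\leq\eta$. Put $c=1/(4D)>1$ and $\epsilon=1/(ec)$. Then $p(y)\leq|y|^{-1/2}(-\log|cy|)$ for $0<|y|<\epsilon$, and (\ref{cond}) follows because $p$ is a non-increasing function of $|y|$.

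The right-hand side of (\ref{range}) is $\frac12c^{-3/2}$. With the additional factor $c^{1/2}$ it becomes $2D$, so all the printed hypotheses of \cite[Proposition 2.1(iv)]{gl} hold. However, the square bracket in (\ref{b4}) equals $1+\frac23\log(128/\sqrt c)$, which is negative for small $\eta$.
\end{example}

\section{Smoothing an indicator function by uniform sums}\label{sec4}

For $j\geq1$, let $B_j=\max_i\binom{j-1}{i}$. Note that $1=B_1\leq B_2\leq\cdots$.

\begin{lemma}\label{smooth}
Let $\delta>0$, and let $U_1,\ldots,U_m$ be independent and uniform on $[0,\delta]$. Then $h(x)=\PP(U_1+\cdots+U_m\geq x)$ has a Lipschitz $(m-1)$-th derivative, and
\[
\|h^{(j)}\|\leq B_j\delta^{-j},\qquad1\leq j\leq m.
\]
\end{lemma}

\begin{proof}
Let $h_k(x)=\PP(U_1+\cdots+U_k\geq x)$, with $h_0=\mathbf{1}_{(-\infty,0]}$, and write $\nabla f(x)=f(x)-f(x-\delta)$. Conditioning on $U_k$ gives $h_k(x)=\delta^{-1}\int_{x-\delta}^xh_{k-1}(y)\,dy$. Thus $h_1$ is Lipschitz, and repeated differentiation gives $h^{(j)}=\delta^{-j}\nabla^jh_{m-j}$ (almost everywhere when $j=m$). In particular, $h^{(m-1)}$ is Lipschitz. As $h_{m-j}$ is an average of translates of $h_0$, and $\nabla h_0=-\mathbf{1}_{(0,\delta]}$, we have
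\[
\|\nabla^jh_{m-j}\|\leq\|\nabla^jh_0\|=\bigg\|\sum_{i=0}^{j-1}(-1)^i\binom{j-1}{i}\mathbf{1}_{(i\delta,(i+1)\delta]}\bigg\|=B_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{binom}
For all $m\geq1$, we have $B_m\big(\frac{m+1}2\big)^{m+1}\leq N_m$.
\end{lemma}

\begin{proof}
First, $k^k\leq N_k$ for all $k\geq1$. Indeed, equality holds for $k=1$, and since $(1+1/k)^{k+1}$ is decreasing in $k$,
\[
\frac{(k+1)^{k+1}}{k^k}=k\Big(1+\frac1k\Big)^{k+1}\leq4k=\frac{N_{k+1}}{N_k}.
\]
Now let $i,j\geq1$ with $i+j=m+1$. By the convexity of $x\log x$,
\[
\Big(\frac{m+1}2\Big)^{m+1}\leq i^ij^j\leq N_iN_j=4^{m-1}(i-1)!\,(j-1)!=N_m\Big/\binom{m-1}{i-1}.\qedhere
\]
\end{proof}

\section{Proofs of the bounds of Section \ref{sec2}}\label{sec5}

\noindent\emph{Proof of Proposition \ref{master}.} Apply Lemma \ref{smooth} with $\delta=2t/m$, taking $S=U_1+\cdots+U_m$ independent of $Y$. Put $L=B_m\delta^{-m}$. Lemma \ref{binom} gives $L\leq\theta_mN_m/t^m$, and $\theta_m\leq\frac12$ because $(1+1/m)^m\geq2$.

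We have $(h-\frac12)/L\in\mathcal{H}_m$. Indeed, if $m\geq2$ then $\delta\leq1$, so that $1\leq B_j\delta^{-j}\leq L$ for $1\leq j\leq m$, while if $m=1$ then $L=1/\delta\geq\frac12$. Hence, for every $z\in\RR$,
\[
\PP(X\leq z)\leq\EE[h(X-z)]\leq\EE[h(Y-z)]+LD=\PP(Y\leq z+S)+LD,
\]
and so
\[
\PP(X\leq z)-\PP(Y\leq z)\leq LD+\EE[Q(S)].
\]
Replacing $(X,Y)$ by $(-X,-Y)$ changes neither $D$ nor $Q$, and gives the same bound for $\PP(Y<z)-\PP(X<z)$. Taking limits from the right in $z$, we conclude that $\dK(X,Y)\leq LD+\EE[Q(S)]$.

The variable $S$ takes values in $[0,2t]$ and has a density symmetric about $t$. If $S\leq t$, then $Q(S)\leq u+vS$. If $S>t$, which has probability $\frac12$, then cutting an interval of length $S$ in half gives $Q(S)\leq2u+vS$. Therefore $\EE[Q(S)]\leq\frac32u+vt$. \hfill$\Box$

\vspace{3mm}

\noindent\emph{Proof of Proposition \ref{main}.} (i): Let $\alpha=(2N_mD/A)^{1/(m+1)}\leq1$. Taking $t=\frac{m\alpha}{m+1}$, $u=0$ and $v=A$ in (\ref{key}) gives
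\[
\dK(X,Y)\leq\frac{A\alpha}{m+1}+\frac{mA\alpha}{m+1}=A\alpha=2(A^mM_mD)^{\frac1{m+1}}.
\]

For parts (ii), (iii) and (iv), let $K$ be $A$, $2^aA/s$ and $2^{a+b+1}A/s$ respectively, with $s=1$ in part (ii). Put $t=(N_mD/K)^{1/(m+s)}$ and
\[
w=Kt^s=K^{\frac m{m+s}}(N_mD)^{\frac s{m+s}},\qquad
\ell=\log\frac2{ct}=\frac1{m+s}\log\bigg(\frac{2^sK}{c^{m+s}M_mD}\bigg).
\]
The right-hand sides of (\ref{b2}), (\ref{b3}) and (\ref{b4}) are then $(2+\ell)w$, $2w$ and $(1+\ell^b)w$. In each part the assumption on $D$ ensures that $t\leq\min(1,2\epsilon)$. Since $N_mD/t^m=w$, Proposition \ref{master} gives
\begin{equation}\label{key2}
\dK(X,Y)\leq\tfrac12w+\tfrac32u+vt\qquad\text{whenever $Q(r)\leq u+vr$ for $0<r\leq t$.}
\end{equation}

\noindent(ii): Here $\ell\geq0$, because $t\leq2\epsilon\leq2/c$. For $0<r\leq t$, condition (\ref{cond}) and the inequality $1+\log x\leq x$ give
\[
Q(r)\leq Ar\Big(1+\log\frac tr+\ell\Big)\leq At+A\ell r.
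\]
Take $u=At=w$ and $v=A\ell$ in (\ref{key2}).

\vspace{2mm}

\noindent(iii): Condition (\ref{cond}) gives $Q(t)\leq w$. Take $u=w$ and $v=0$.

\vspace{2mm}

\noindent(iv): It suffices to show that $Q(t)\leq\frac23w\ell^b$, for we may then take $u=\frac23w\ell^b$ and $v=0$. By (\ref{range}) we have $(ct)^s\leq2^{-(a+b)}$, so that $s\ell\geq(b+1)\log2\geq\frac23(b+1)$. Consequently,
\[
s-\frac b{2\ell}\geq\frac{s(b+4)}{4(b+1)}.
\]
Substitute $y=\frac t2e^{-x}$ in (\ref{cond}), and apply $\xi\leq e^{\xi-1}$ with $\xi=(\ell+x)/(2\ell)$. This yields
\begin{align*}
Q(t)&\leq2^aAt^s\int_0^\infty(\ell+x)^be^{-sx}\,dx\\
&\leq2^aAt^s(2\ell)^be^{-b/2}\int_0^\infty e^{-(s-\frac b{2\ell})x}\,dx
\leq w\ell^b\,\frac{2(b+1)}{(b+4)e^{b/2}}.
\end{align*}
The last fraction is at most $\frac23$, since $(b+4)e^{b/2}\geq(b+4)(1+\frac b2)\geq3(b+1)$. \hfill$\Box$

\begin{remark}
The same two lemmas apply to some of the companion bounds in \cite[Section 2]{gl}. We record two instances, and do not treat the others.

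\vspace{2mm}

\noindent(1): We have $M_m\geq\frac12$ for all $m$, and $B_m\leq2^{m-2}\leq M_m$ for $m\geq2$. Hence $(h-\frac12)/(L+M_m)\in\mathcal{H}_m$ for every $\delta>0$, and (\ref{key}) holds for every $t>0$ once $M_mD$ is added to its right-hand side. With this extra term, (\ref{b1}) needs no restriction on $D$, and neither does (\ref{b3}) if (\ref{cond}) holds for all $r>0$. These are parts (i) and (iii) of \cite[Proposition 2.3]{gl}.

\vspace{2mm}

\noindent(2): Let $X$ and $Y$ take values in $\RR^d$, and define $D=d_m(X,Y)$ using test functions whose partial derivatives of orders $0,\ldots,m$ are bounded by $1$ (in the weak sense at order $m$). Suppose that $\PP(Y\leq z+r)-\PP(Y\leq z)\leq\kappa r$ for all $z\in\RR^d$ and $r>0$, where inequalities and the addition of $r$ are coordinatewise. The function $H(x)=\prod_{i=1}^dh(x_i)$ lies between $\mathbf{1}_{x\leq0}$ and $\mathbf{1}_{x\leq m\delta}$. For $\delta\leq1$, its partial derivatives up to order $m$ are bounded by $B_m\delta^{-m}$, by Lemma \ref{smooth} and the inequality $\binom nk\binom{n'}{k'}\leq\binom{n+n'}{k+k'}$. Thus $\dK(X,Y)\leq B_m\delta^{-m}D+\kappa m\delta$. If $D\leq\kappa/B_m$, we may take $\delta=(B_mD/\kappa)^{1/(m+1)}$, and Lemma \ref{binom} gives
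\[
\dK(X,Y)\leq(m+1)(\kappa^mB_mD)^{\frac1{m+1}}\leq2(\kappa^mN_mD)^{\frac1{m+1}}.
\]
For a normal vector $Y$ whose coordinates have variance at least $\sigma^2>0$, Nazarov's inequality \cite{cck} states that one can take $\kappa=(\sqrt{2\log d}+2)/\sigma$. The corresponding bound in \cite[Proposition 2.6]{gl} has $2^{m/2}N_m$ in place of $N_m$ when $m\geq5$, and is proved using the Landau--Kolmogorov inequality.
\end{remark}

\end{document}
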